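\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf The Exact Convergence Exponent of Nesterov's ODE under Clock Jitter, and the Clock Margins of Its Hybrid Regularizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid versions of Nesterov's ODE keep time with a clock state, and they are known to tolerate sufficiently small disturbances on compact sets. We determine what errors in this clock cost. Suppose that the clock is read with an arbitrary error of size at most $\varepsilon$. For $0<\varepsilon\sqrt L<3\pi/4$, we show that the worst-case convergence exponent of the ODE over convex functions with $L$-Lipschitz gradient, in unrestricted dimension, is exactly $2\cos^2\alpha$, where $2\varepsilon\sqrt L=(1+2\sin^2\alpha)\alpha+3\sin\alpha\cos\alpha$. Thus every positive error level destroys the $\mathcal O(1/t^2)$ guarantee. From $\varepsilon\sqrt L=3\pi/4$ on, convergence itself can fail. Periodic momentum resets do not move this threshold: on $\mu$-strongly convex functions with $L/\mu$ large, they can guarantee an exponential rate of order $\sqrt\mu$ below it, and at most of order $\mu/\sqrt L$ above it. Resetting only the clock is more fragile. For fixed $\mu$ and fixed reset parameters, its margins as $L\to\infty$ have exact order $L^{-3/4}$ for reading errors and $L^{-1/2}$ for speed errors. Without a Lipschitz gradient, it may have no global margin at all.
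\end{abstract}

\section{INTRODUCTION}
We study how accurately an accelerated gradient flow must keep time in order to solve the problem
\begin{equation}
\min~f(x),\qquad x\in\R^n,
\end{equation}
for a smooth convex cost $f$. The basic continuous-time model of Nesterov's method \cite{Nesterov} is the ODE
\begin{equation}\label{ode}
\ddot x+\frac3t\dot x+\nabla f(x)=0,
\end{equation}
whose solutions minimize $f$ at the rate $\mathcal O(1/t^2)$ \cite{SBC,WWJ}. This rate survives additive gradient errors that are integrable against $t\,dt$ \cite{ACPR}; see \cite{Indef} for recent upper bounds under additive and relative errors. Persistent errors are harder to handle, because \eqref{ode} need not converge uniformly in the initial time. Poveda and Li \cite{PL} restored uniformity by replacing $t$ with a clock state that is reset. Their Hybrid Accelerated Nesterov Dynamics reset either the clock alone (HAND-1), or the clock and the momentum (HAND-2), as in the restarts of \cite{OC}. For both systems they proved that each compact set of initial conditions has a positive margin of robustness, in a disturbance model that explicitly includes errors in the clock. The design has since been used in extremum seeking \cite{PL2}, in games \cite{OP}, and to remove instabilities caused by non-conservative vector fields \cite{OAP}.

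The margins in \cite{PL} come from a general robustness theorem for hybrid systems \cite{GST}. That theorem does not say how large they are, whether they are global, or whether acceleration holds within them. For the clock, sharp information is available in one case. A clock that runs fast at a constant speed lowers the coefficient $3$ in \eqref{ode}, and the resulting rates were found in \cite{ACR,AAD}. Exact worst-case rates have also been obtained recently for time-invariant momentum dynamics without disturbances \cite{PS,PT}. A bounded error in reading the clock looks much milder than a wrong speed, since its relative size tends to zero. We know of no earlier result that determines its effect on the rate, or that gives sharp clock margins for the HANDs.

We answer these questions. Our main result gives the exact worst-case exponent of the ODE as a function of the size $\varepsilon$ of the reading error. The exponent is below $2$ for every $\varepsilon>0$, and it reaches $0$ at $\varepsilon\sqrt L=3\pi/4$. We then show that the same constant separates the accelerated from the non-accelerated regime of the HAND-2. The HAND-1, in contrast, can cycle under clock errors far smaller than those under which the ODE without resets still minimizes $f$. Its semi-global robustness property cannot be made global.

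Several tools in the proofs are borrowed. The upper bound adds a new non-quadratic term to an energy of the type used in \cite{SBC,ACR,AAD}. This term is built along a worst-case switching trajectory, as is customary for planar switched systems \cite{Margaliot}. The lower bound starts from a Huber function, a familiar worst case \cite{DT}, and uses convex interpolation \cite{THG,AM}. It also uses sums of rotations with many frequencies, which keep a trajectory away from its own past \cite{PS,PT}. The new difficulty is that a single scalar error must excite the whole trajectory, so its oscillations cannot be allowed to drift out of phase. The cycles of the HAND-1 exploit the extremal role of $f(x)=|x|$, known from \cite{AAD}.

\subsection*{Notation}
We write $\mathcal F_L$ for the convex functions, in any finite dimension, that have an $L$-Lipschitz gradient and a minimizer $x^*$. Its $\mu$-strongly convex members form $\mathcal F_{\mu,L}$, with $\kappa:=L/\mu>1$. We set $\tilde f:=f-f(x^*)$ and $r_+:=\max\{r,0\}$. The letters $K$ and $k$ denote large and small positive constants, which may change from line to line. Hybrid solutions are understood as in \cite{GST}.

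\section{ON THE RATE OF THE ACCELERATED GRADIENT DYNAMICS UNDER CLOCK ERRORS}
\subsection{Dynamics with a Perturbed Clock}
We consider the system
\begin{equation}\label{flow}
\begin{gathered}
\dot x=\frac{2}{\tau+e}(w-x),\qquad \dot w=-\frac{\tau+e}{2}\nabla f(x),\\
\dot\tau=1+d,
\end{gathered}
\end{equation}
where the \emph{jitter} $e$ and the \emph{drift} $d$ are measurable scalar signals. This is the perturbed flow of \cite{PL}, with $(x,w)=(x_1,x_2)$ and with disturbances acting only on the clock. We have taken the gain of \cite{PL} to be $c=1/4$; any other gain amounts to replacing $f$ by $4cf$. For $e=d=0$ and $\tau=t$, system \eqref{flow} is \eqref{ode}. A state is \emph{at rest} if $w=x$.

In this section $d=0$, $|e|\le\varepsilon$, and $\tau=t\ge t_0>\varepsilon$. The natural unit for $\varepsilon$ is $1/\sqrt L$, the time that corresponds to one iteration of Nesterov's method with step size $1/L$ \cite{SBC}. The next example shows that jitter of this size matters.

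\begin{example}\label{ex}
Let $f(x)=Lx^2/2$ on $\R$. After an initial transient, let $e=-\varepsilon$ while $f(x(t))$ increases and $e=\varepsilon$ while it decreases. This produces parametric resonance. As shown in Section~\ref{sec:res}, the peaks of $f(x(t))$ then have exact order $t^{-3+4\varepsilon\sqrt L/\pi}$. \QEDB
\end{example}

\subsection{The Worst-Case Exponent}
The example is consistent with the rate $\mathcal O(1/t^2)$ up to $\varepsilon\sqrt L=\pi/4$. General convex costs behave worse. Define
\begin{equation*}
\mathcal R(t):=\sup\frac{\tilde f(x(t))}{L|x(t_0)-x^*|^2},
\end{equation*}
where the supremum is over $f\in\mathcal F_L$, jitters with $|e|\le\varepsilon$, and solutions at rest at $t_0$ with $x(t_0)\ne x^*$. Let
\begin{equation}\label{Psi}
\Psi(\alpha):=\tfrac12(1+2\sin^2\alpha)\,\alpha+\tfrac32\sin\alpha\cos\alpha .
\end{equation}
Since $\Psi'(\alpha)=2\cos\alpha\,(\cos\alpha+\alpha\sin\alpha)$, this is an increasing bijection from $[0,\pi/2]$ onto $[0,3\pi/4]$. All proofs are given in Section~\ref{sec:proofs}.

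\begin{thm}\label{thm:rate}
Let $t_0>\varepsilon>0$. If $\varepsilon\sqrt L<3\pi/4$, define
\begin{equation}\label{gamma}
\gamma:=2\cos^2\alpha,\qquad\text{where }\Psi(\alpha)=\varepsilon\sqrt L .
\end{equation}
\begin{enumerate}[(a)]
\item If $\varepsilon\sqrt L<3\pi/4$, then $\mathcal R(t)\le K(\sqrt L\,t)^{-\gamma}$ for all $t\ge t_0$, where $K$ depends only on $\varepsilon\sqrt L$ and $t_0\sqrt L$.
\item If $\varepsilon\sqrt L<3\pi/4$, then for each $\gamma'>\gamma$ there is $k>0$ such that $\mathcal R(t)\ge k(\sqrt L\,t)^{-\gamma'}$ for all large $t$. For each such $t$, this bound is witnessed by a smooth periodic jitter and a $C^\infty$ strongly convex cost in dimension $\mathcal O(\sqrt L\,t)$.
\item If $\varepsilon\sqrt L\ge3\pi/4$, then for $f(x)=Lx^2/2$ there are a jitter and a solution from rest along which $f(x(t))$ does not tend to zero. If the inequality is strict, $f(x(t))$ is unbounded. \QEDB
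\end{enumerate}
\end{thm}

Items (a) and (b) give $\mathcal R(t)=t^{-\gamma+o(1)}$. For small errors,
\begin{equation*}
\gamma=2-\tfrac12\varepsilon^2L+\mathcal O(\varepsilon^4L^2).
\end{equation*}
At $\varepsilon\sqrt L=(\pi+3)/4\approx1.54$ the exponent equals $1$, as for the gradient flow, and at $3\pi/4\approx2.36$ it vanishes. The costs in item (b) satisfy the assumptions of \cite[Thm.~3.1]{PL}, which gives an $\mathcal O(1/t^2)$ bound during the first interval of flow. Hence, under any positive level of jitter, that bound cannot hold with a constant that is independent of the dimension and of the length of the interval.

\section{CLOCK MARGINS OF THE HYBRID REGULARIZATIONS}
Both HANDs follow \eqref{flow} while $\tau\in[T_{\min},T_{\max}]$, where $0<T_{\min}<T_{\max}$. We leave their jumps unperturbed. Clock errors do not move the equilibrium, so one can ask for exact convergence.

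\begin{definition}
Fix a HAND and a class $\mathcal F_{\mu,L}$. The \emph{jitter margin} $\varepsilon^*$ is the supremum of the $\varepsilon\in[0,T_{\min})$ such that $(x,w)\to(x^*,x^*)$ along every complete solution with $f\in\mathcal F_{\mu,L}$, $|e|\le\varepsilon$ and $d=0$. The \emph{drift margin} $d^*$ is defined in the same way, with $e=0$ and $|d|\le\bar d<1$. \QEDB
\end{definition}

\subsection{Resetting Only the Clock}
The HAND-1 may jump whenever $\tau\in[T_{\rm med},T_{\max}]$, where $T_{\min}<T_{\rm med}\le T_{\max}$, and its jump map is
\begin{equation*}
(x,w,\tau)^+=(x,w,T_{\min}).
\end{equation*}

\begin{thm}\label{thm:h1}
Fix $\mu>0$ and the parameters of the HAND-1, and let $\rho:=T_{\max}/T_{\min}$.
\begin{enumerate}[(a)]
\item There are $k,K>0$, independent of $L$, such that $kL^{-3/4}\le\varepsilon^*\le KL^{-3/4}$ for all large $L$.
\item As $L\to\infty$,
\begin{equation*}
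1\le\sqrt\kappa\;d^*\le\sqrt{\frac3{10}}\;\frac{\rho-\rho^{-1}}{\log\rho}+o(1).
\end{equation*}
\item There is a $\mu$-strongly convex $f\in C^\infty(\R)$, whose derivative is not globally Lipschitz, with the following property. For every $\varepsilon>0$ and every compact set $\mathcal K\subset\R^2$, some constant drift $d\in[0,\varepsilon]$, with $e=0$, admits a periodic solution on which $(x,w)$ never enters $\mathcal K$. The same holds with $d=0$ and a jitter $|e|\le\varepsilon$. \QEDB
\end{enumerate}
\end{thm}

The upper bounds in (a) and (b) also come from periodic solutions in one dimension. For $\rho=2$, the two constants in (b) are $1$ and about $1.19$. By (a), the HAND-1 can cycle under a jitter that is smaller, by a factor of order $\kappa^{1/4}$, than the threshold of Theorem~\ref{thm:rate}. Item (c) shows that the margin in \cite[Thm.~3.1(b)]{PL} must depend on the set of initial conditions, even for a fixed strongly convex cost.

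\subsection{Resetting the Clock and the Momentum}
The HAND-2 jumps when $\tau=T_{\max}$, according to
\begin{equation*}
(x,w,\tau)^+=(x,x,T_{\min}).
\end{equation*}
Let $\Delta T:=T_{\max}-T_{\min}$. Given $\varepsilon$, we say that a tuning with $T_{\min}>\varepsilon$ \emph{guarantees the rate} $r$ if, for some $M$,
\begin{equation*}
\tilde f(x(t,j))\le M\exp(-rt)\,\tilde f(x(0,0))
\end{equation*}
for all $f\in\mathcal F_{\mu,L}$, all $|e|\le\varepsilon$, and all solutions that start at rest with $\tau=T_{\min}$.

\begin{thm}\label{thm:h2}
Consider the HAND-2 with $d=0$. In (a) and (b), the constants depend only on $\varepsilon\sqrt L$.
\begin{enumerate}[(a)]
\item If $0<\varepsilon\sqrt L<3\pi/4$, some tuning guarantees the rate $k\sqrt\mu$.
\item If $\varepsilon\sqrt L>3\pi/4$ and $\kappa\ge K$, no tuning guarantees a rate above $K\mu/\sqrt L$. Moreover, every tuning with $T_{\min}>\varepsilon$ and $\Delta T\ge K/\sqrt L$ has an unbounded solution for some scalar quadratic in $\mathcal F_{\mu,L}$ and some $|e|\le\varepsilon$.
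\item For fixed $\mu$, $T_{\min}$ and $T_{\max}$, we have $\sqrt L\,\varepsilon^*\to3\pi/4$ as $L\to\infty$. \QEDB
\end{enumerate}
\end{thm}

In units of $1/\sqrt L$, the rates in (a) and (b) are of order $\kappa^{-1/2}$ and $\kappa^{-1}$. Above the threshold, stability therefore requires resets so frequent that the rate is no better in order than that of gradient descent.

\section{Conclusions}
We found the exact worst-case exponent of Nesterov's ODE under bounded clock jitter, up to the threshold at which convergence is lost. Periodic momentum resets have the same threshold, while clock-only resets with fixed parameters have margins of smaller order as $L$ grows. The results concern adversarial errors and the critical damping in \eqref{ode}; they do not cover the slower nominal clocks allowed in \cite{PL2,OP}. The exponent in a fixed dimension remains open, as do the exact constants in Theorem~\ref{thm:h1}.

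\section{Proofs}\label{sec:proofs}
We take $x^*=0$ and $f(0)=0$, and we write $g:=\nabla f(x)$, $\sigma:=\tau+e$, $u:=2(w-x)/\tau$ and $v:=|u|$. Then \eqref{flow} becomes
\begin{equation}\label{xu}
\dot x=au,\qquad \dot u=-bu-g/a,
\end{equation}
with $a:=\tau/\sigma$ and $b:=(1+d)/\tau+2/\sigma$. The energy $E:=f(x)+v^2/2$ satisfies
\begin{equation}\label{Edot}
\dot E=-bv^2+(a-1/a)\ip gu .
\end{equation}
For $f\in\mathcal F_L$ we use the inequality \cite[Thm.~2.1.5]{Nesterov}
\begin{equation}\label{coco}
f(x')-f(x)-\ip{g}{x'-x}\ge\frac{|\nabla f(x')-g|^2}{2L}.
\end{equation}
In particular, $f(x)$ and $\ip gx-f(x)$ are both at least $|g|^2/(2L)$.

Multiplying $t,\tau,e$ by $\sqrt L$ and dividing $f$ by $L$ preserves \eqref{flow}. Except in Section~\ref{sec:h1}, we therefore take $L=1$, and we have $d=0$. For $\tau\ge\max\{1,2\varepsilon\}$, it follows that $a=1+\mathcal O(1/\tau)$ and
\begin{equation}\label{ab}
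a-\frac1a=-\frac{2e}\tau+\mathcal O(\tau^{-2}),\qquad b=\frac3\tau+\mathcal O(\tau^{-2}).
\end{equation}

\subsection{Proof of Theorem \ref{thm:rate}(a)}
For $\alpha\in(0,\pi/2]$ put $S:=\sin\alpha$, $C:=\cos\alpha$ and $\Psi:=\Psi(\alpha)$. For $v>0$ and $y\ge0$, let $\phi:=\arctan(y/v)$. Define
\begin{equation*}
W(v,y):=\tfrac{1+2S^2}2(v^2+y^2)\phi+\tfrac{3S^2-C^2}2vy-\Psi y^2
\end{equation*}
if $\phi\le\alpha$, and
\begin{equation*}
W(v,y):=\Psi v^2-S^2v^3/y-C^2vy
\end{equation*}
if $\phi\ge\alpha$. By \eqref{Psi}, the two formulas agree when $\phi=\alpha$. Extend $W$ to be odd in $y$, and by continuity put $W(0,y):=0$. Along a solution we evaluate $W$ at $y:=\ip gu/v$, with $y:=0$ when $v=0$.

\begin{lem}\label{lem:W}
We have $|W|\le Kv(v+|y|)$, and $|W|\le Kv^2$ if $\alpha=\pi/2$. Along solutions with $f\in\mathcal F_1$ and $|e|\le\varepsilon$, the function $W$ is locally absolutely continuous, and for almost all $\tau\ge\max\{1,2\varepsilon\}$,
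\begin{equation*}
\dot W\le\frac{3S^2v^2+C^2|g|^2-2\Psi v|y|}{a}+\frac{Kv(v+|y|)}\tau .
\end{equation*}
Here $K$ depends only on $\alpha$ and $\varepsilon$. \QEDB
\end{lem}

\emph{Proof:} Let $y\ge0$. For $\phi\le\alpha$,
\begin{align*}
W_v&=(1+2S^2)v\phi-C^2y,\\
W_y&=(1+2S^2)y\phi+3S^2v-2\Psi y .
\end{align*}
The ratio $W_y/y=(1+2S^2)\phi+3S^2\cot\phi-2\Psi$ vanishes at $\phi=\alpha$. Its derivative in $\phi$ is at most $1+2S^2-3\le0$. Hence $0\le W_y\le3v$ in this region. For $\phi\ge\alpha$,
\begin{align*}
W_v&=2\Psi v-3S^2v^2/y-C^2y,\\
W_y&=S^2v^3/y^2-C^2v\in[-C^2v,0].
\end{align*}
The derivatives match at $\phi=\alpha$, so $W$ is $C^1$ for $v>0$. In both regions, and for both signs of $y$,
\begin{equation}\label{HJ}
-yW_v+v(W_y)_+=3S^2v^2+C^2y^2-2\Psi v|y| .
\end{equation}
Also $|W_v|\le K(v+|y|)$, and $|W_v|\le Kv$ if $\alpha=\pi/2$. Integrating from $v=0$ gives the bounds on $|W|$.

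Since $|W_y|\le3v$ and $|\partial y/\partial u|\le|g|/v$, the function $W$ is locally Lipschitz in $(u,g)$. It is thus locally absolutely continuous in time. On the set of times where $v=0$ we have $W=0$, so $\dot W=0$ almost everywhere there and the claim holds. Where $v>0$, \eqref{xu} gives
\begin{equation*}
\dot v=-bv-\frac ya,\qquad \dot y=\frac{\ip{\dot g}u}v-\frac{|g|^2-y^2}{av}.
\end{equation*}
Since $\nabla f$ is monotone and $1$-Lipschitz, $0\le\ip{\dot g}u\le av^2$. Using $|y|\le|g|$ and $W_y\ge-C^2v$, we get
\begin{equation*}
\dot W\le-bvW_v-\frac{yW_v}a+av(W_y)_++\frac{C^2(|g|^2-y^2)}a .
\end{equation*}
Now substitute \eqref{HJ}. The remaining terms are $-bvW_v$ and $(a-1/a)v(W_y)_+$, which are bounded by \eqref{ab}. \QEDA

Take $\alpha$ and $\gamma=2C^2\in(0,2)$ from \eqref{gamma}, and let
\begin{equation*}
H:=f(x)+\frac12\Big|u+\frac{\gamma x}\tau\Big|^2+\gamma(2-\gamma)\frac{|x|^2}{\tau^2}.
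\end{equation*}
Each of $f(x)$, $|g|^2$, $v^2$, $|x|^2/\tau^2$ and $|W|$ is $\mathcal O(H)$. Differentiate $H$ using \eqref{xu}, \eqref{Edot} and \eqref{ab}. The terms in $\ip xu/\tau$ cancel, leaving
\begin{align*}
\tau\dot H+\gamma H={}&-\big(3-\tfrac32\gamma\big)v^2-2e\ip gu\\
&-\gamma\big(\ip gx/a-f(x)\big)\\
&-\tfrac12\gamma(4-\gamma)(2-\gamma)\frac{|x|^2}{\tau^2}+\mathcal O\Big(\frac H\tau\Big).
\end{align*}
Since $\ip gx\ge f(x)+|g|^2/2$, the right side is at most
\begin{equation*}
-3S^2v^2-C^2|g|^2+2\varepsilon v|y|+\mathcal O(H/\tau).
\end{equation*}
Let $\hat H:=H+W/\tau$. There is $\tau_1\ge\max\{1,2\varepsilon\}$ such that $H/2\le\hat H\le2H$ for $\tau\ge\tau_1$. Because $\Psi=\varepsilon$, Lemma~\ref{lem:W} gives $d\hat H/dt\le(-\gamma/\tau+K/\tau^2)\hat H$ there. Therefore
\begin{equation}\label{decay}
H(\tau')\le K_1(\tau/\tau')^\gamma H(\tau),\qquad\tau'\ge\tau\ge\tau_1,
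\end{equation}
where $\tau_1$ and $K_1\ge1$ depend only on $\varepsilon$. If $t_0<\tau_1$, Gronwall's inequality bounds the state on $[t_0,\tau_1]$ by $K|x(t_0)|$. Item (a) follows. \QEDA

\subsection{Proof of Theorem \ref{thm:rate}(b)}
We prescribe a trajectory and then find a cost that generates it up to a given large time $T$. The trajectory has three orthogonal parts. The first oscillates in step with the jitter along a slowly turning direction. The second is small and makes the interpolation inequalities strict. The third allows a start from rest. All constants below are independent of $T$.

\emph{Step 1: The scalar oscillation.} Let $h$ be the Huber function with $h(0)=0$ and $h'(\xi)=\max\{-S,\min\{\xi,S\}\}$. Let $\xi$ be the periodic solution of $\ddot\xi=-h'(\xi)$ with $\xi(0)=0$ and $\dot\xi(0)=1$, so that $h(\xi)+\dot\xi^2/2=1/2$. During the first quarter period, $\dot\xi=\cos t$ until $t=\alpha$, and then $\dot\xi$ falls linearly to zero in time $C/S$. The integral of $3\dot\xi^2-2\varepsilon|h'(\xi)\dot\xi|$ over this quarter period is
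\begin{equation*}
\tfrac32(\alpha+SC)+C^3/S-\varepsilon=C^2(\alpha+C/S).
\end{equation*}
Its mean is therefore $C^2=\gamma/2$. Choose a smooth jitter $|e|\le\varepsilon$ with the period of $\xi$, close in $L^1$ to $-\varepsilon\sgn(h'(\xi)\dot\xi)$. Then the mean $\bar Q$ of
\begin{equation*}
Q:=3\dot\xi^2+2e\,h'(\xi)\dot\xi
\end{equation*}
lies in $[\gamma/2,\gamma'/2)$.

\emph{Step 2: The trajectory.} Let $m:=\lceil T\rceil$ and $\omega_j:=(1+j/m)/4$ for $1\le j\le m$. Put $\Omega:=\mathrm{diag}(\omega_j)$ and
\begin{equation*}
z(t):=m^{-1/2}\big(\exp(\mathrm i\omega_jt)\big)_{j=1}^m\in\mathbb C^m\cong\R^{2m}.
\end{equation*}
Then $|z|=1$, $\ddot z=-\Omega^2z$ and $\ip{\Omega^2z}{\dot z}=0$. The number $q:=|\dot z|^2\in[1/16,1/4]$ does not depend on $t$. The correlation $\Gamma(r):=\ip{z(t+r)}{z(t)}$ equals $m^{-1}\sum_j\cos\omega_jr$. Summing a geometric series gives
\begin{equation}\label{corr}
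|\Gamma(r)|\le4\pi/|r|,\qquad0<|r|\le m .
\end{equation}
On $1\le|r|\le8\pi$, $\Gamma(r)$ converges uniformly, as $m\to\infty$, to $4\int_{1/4}^{1/2}\cos\omega r\,d\omega<1$. For $|r|\le1$, we have $1-\Gamma(r)\ge kr^2$. So, for large $m$ and $|t-s|\le m$,
\begin{equation}\label{sep}
|z(t)-z(s)|\ge k\min\{1,|t-s|\}.
\end{equation}
Fix $\delta>0$ so small that
\begin{equation*}
\beta:=\frac{\bar Q+3\delta^2q}{1/2+\delta^2q}\in[\gamma,\gamma')
\end{equation*}
for all $q\in[1/16,1/4]$. Let $\lambda>0$ be small, to be fixed in Step~3, with $t_1:=\lambda^{-3}\ge t_0+3$. Let $\chi$ be a smooth cutoff, equal to $0$ for $t\le t_1-1$ and to $1$ for $t\ge t_1$. With $A(t):=t^{-\beta/2}$, define for $t\ge t_0$
\begin{equation*}
x(t):=\chi(t)A(t)\big(\xi(t)z(\lambda t),\ \delta z(t)\big).
\end{equation*}
We \emph{define} $u:=\dot x/a$ and $g:=-a(\dot u+bu)$, so that \eqref{xu} holds. Guided by \eqref{Edot}, we set
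\begin{equation*}
F(t):=\int_t^\infty\!\Big[b|u|^2-\Big(a-\frac1a\Big)\ip gu\Big]dr-\frac{|u(t)|^2}2 .
\end{equation*}
Then $\dot F=\ip g{\dot x}$.

The functions $a-1$, $\dot a$, $\ddot a$, $b$ and $\dot b$ are $\mathcal O(1/t)$, and $\ddot\xi$ is Lipschitz. Hence, for $t\ge t_1$,
\begin{equation}\label{approx}
\begin{aligned}
u/A&=\big(\dot\xi z(\lambda t),\ \delta\dot z(t)\big)+\mathcal O(\lambda),\\
g/A&=\big(h'(\xi)z(\lambda t),\ \delta\Omega^2z(t)\big)+\mathcal O(\lambda),\\
\dot g/A&=\big(\tfrac{d}{dt}[h'(\xi)]\,z(\lambda t),\ \delta\Omega^2\dot z(t)\big)+\mathcal O(\lambda),
\end{aligned}
\end{equation}
the last almost everywhere. The first line also holds for $\dot x/A$. The integrand in $F$ is thus $r^{-\beta-1}[Q(r)+3\delta^2q+\mathcal O(\lambda)]$. Replacing the periodic function $Q$ by its mean changes the integral by $\mathcal O(t^{-\beta-1})$. By the choice of $\beta$, the integral is $A^2[1/2+\delta^2q+\mathcal O(\lambda)]$. Consequently,
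\begin{equation}\label{Fapprox}
F=A^2\big[h(\xi)+\delta^2q/2+\mathcal O(\lambda)\big],\qquad t\ge t_1 .
\end{equation}

\emph{Step 3: Interpolation inequalities after $t_1$.} We write times as subscripts, and add an index $*$ with $x_*=g_*=0$ and $F_*=0$. The \emph{slack} of a pair of indices is
\begin{equation*}
D(t,s):=F_t-F_s-\ip{g_s}{x_t-x_s}-\tfrac12|g_t-g_s|^2 .
\end{equation*}
Expansion, and differentiation in $t$, give respectively
\begin{align}
D(t,s)&=D(t,*)+D(*,s)-\ip{g_s}{x_t-g_t},\label{D1}\\
D(t,s)&=\int_s^t\ip{g_r-g_s}{\dot x_r-\dot g_r}\,dr .\label{D2}
\end{align}
Let $D_h(\xi,\xi')$ be the slack of two points for the function $h$. It is nonnegative by \eqref{coco}. For the quadratic $|\Omega z|^2/2$, the slack of two points with difference $\Delta$ is
\begin{equation*}
N(\Delta):=\tfrac12\ip\Delta{(\Omega^2-\Omega^4)\Delta}\ge k|\Delta|^2 .
\end{equation*}

Let $t,s\in[t_1,T]$. If $|t-s|\le1$, we may freeze $A$ and $z(\lambda\,\cdot)$ at time $s$ in \eqref{approx}. Then \eqref{D2} and \eqref{sep} give
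\begin{align*}
\frac{D(t,s)}{A_s^2}&=D_h(\xi_t,\xi_s)+\delta^2N(z_t-z_s)+\mathcal O(\lambda|t-s|^2)\\
&\ge(k\delta^2-K\lambda)|t-s|^2 .
\end{align*}
If $|t-s|\ge1$, put $\Sigma:=A_t^2+A_s^2$. By \eqref{approx}, \eqref{Fapprox} and \eqref{D1},
\begin{equation*}
D(t,s)=Y+\delta^2N(A_tz_t-A_sz_s)+\mathcal O(\lambda\Sigma),
\end{equation*}
where
\begin{align*}
Y:={}&A_t^2D_h(\xi_t,0)+A_s^2D_h(0,\xi_s)\\
&-A_tA_s\,\Gamma(\lambda(t-s))\,h'(\xi_s)\big(\xi_t-h'(\xi_t)\big).
\end{align*}
We claim that $Y\ge-K\lambda\Sigma$. If $|t-s|\ge\lambda^{-2}$, this follows from \eqref{corr}. Otherwise $A_t/A_s=1+\mathcal O(\lambda)$. The claim then follows from $|\Gamma|\le1$ and
\begin{equation*}
|h'(\xi_s)(\xi_t-h'(\xi_t))|\le D_h(\xi_t,0)+D_h(0,\xi_s),
\end{equation*}
which restates $D_h(\xi_t,\pm\xi_s)\ge0$. Moreover, by \eqref{sep},
\begin{equation*}
|A_tz_t-A_sz_s|^2=(A_t-A_s)^2+A_tA_s|z_t-z_s|^2\ge k\Sigma .
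\end{equation*}
Thus $D(t,s)\ge(k\delta^2-K\lambda)\Sigma$. In the same way, $D(t,*)$ and $D(*,t)$ are at least $(k\delta^2-K\lambda)A_t^2$.

Now fix $\lambda$ small enough. Then $D\ge0$ for all pairs in $[t_1,T]\cup\{*\}$, and $F_T\ge kT^{-\beta}$.

\emph{Step 4: Starting from rest.} The functions $x,g,F$ are bounded and Lipschitz on $[t_0,\infty)$, uniformly in $m$. So $D$ is bounded, and \eqref{D2} gives $|D(t,s)|\le K\min\{1,|t-s|^2\}$. Also $D(t,s)=0$ if $t,s\le t_1-1$. A negative slack is therefore possible only in two cases:
\begin{enumerate}[(i)]
\item the interval between $t$ and $s$ meets $[t_1-1,t_1]$;
\item one index is $*$ and the other is at most $t_1$.
\end{enumerate}

Let $\zeta$ be the position in \eqref{flow} for the scalar cost $\ell\zeta_+^2/2$ and the same jitter, starting at rest from $\zeta(t_0)=1$. Choose $\ell\in(0,1)$ so small that $\zeta>0$ on $[t_0,t_1+1]$. By \eqref{xu}, $\dot\zeta$ is continuous and negative for all $t>t_0$. By \eqref{coco} with Lipschitz constant $\ell$, the slack of this trajectory is at least
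\begin{equation*}
\tfrac12\ell(1-\ell)\big((\zeta_t)_+-(\zeta_s)_+\big)^2,\qquad\zeta_*:=0 .
\end{equation*}
Since $\zeta$ is monotone and $\dot\zeta\le-k$ on $[t_1-2,t_1+1]$, this is at least $k\min\{1,|t-s|^2\}$ in case (i). It is at least $k$ in case (ii).

Append the coordinates $M\zeta$ to $x$ and $M\ell\zeta_+$ to $g$, and add $M^2\ell\zeta_+^2/2$ to $F$. Slacks add over orthogonal components. For a large $M$ independent of $T$, we therefore have $D\ge0$ for all pairs in $I:=[t_0,T]\cup\{*\}$. The enlarged trajectory satisfies \eqref{xu} and starts at rest, with $|x(t_0)|=M$.

\emph{Step 5: The cost.} On $\R^{4m+1}$ define
\begin{align*}
\psi(p)&:=\sup_{s\in I}\big[\ip{g_s}p-D(*,s)\big],\\
f(x)&:=\min_p\big[\psi(p)+\tfrac12|x-p|^2\big].
\end{align*}
The function $\psi$ is finite and convex, so its Moreau envelope $f$ is convex with $1$-Lipschitz gradient. At $p=x_t-g_t$, the expression in the supremum equals $D(t,*)-D(t,s)$ by \eqref{D1}. It is largest at $s=t$, so $g_t\in\partial\psi(x_t-g_t)$. Hence $\nabla f(x_t)=g_t$ and $f(x_t)=D(t,*)+|g_t|^2/2=F_t$ for all $t\in I$. The origin is thus a minimizer, our trajectory solves \eqref{flow} on $[t_0,T]$, and $\tilde f(x(T))\ge kT^{-\gamma'}$.

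Finally, let $f_\theta$ be the convolution of $f$ with an even mollifier of radius $\theta$, so that $0\le f_\theta-f\le\theta^2/2$. The function $(1-\theta)f_\theta+\theta|\cdot|^2/2$ is $C^\infty$, strongly convex and in $\mathcal F_1$, and its minimizer has norm at most $\sqrt\theta$. As $\theta\to0$ it converges to $f$ in $C^1$ on compact sets. By continuous dependence on $[t_0,T]$, it satisfies the same bound with a smaller $k$. \QEDA

\subsection{Proof of Example \ref{ex} and Theorem \ref{thm:rate}(c)}\label{sec:res}
For later use, let $f(x)=\omega^2x^2/2$ with $\omega\in[1/2,1]$. Write a nonzero solution as $\omega x=R\sin\varphi$, $u=R\cos\varphi$. By \eqref{xu},
\begin{equation*}
\dot\varphi=\omega(a\cos^2\varphi+a^{-1}\sin^2\varphi)+b\sin\varphi\cos\varphi,
\end{equation*}
which is $\omega+\mathcal O(1/\tau)$. Take $\tau_2\ge\max\{1,2\varepsilon\}$ so large that $\dot\varphi\ge1/4$ for $\tau\ge\tau_2$. Let $e=0$ before $\tau_2$, and $e=-\varepsilon\sgn\sin2\varphi$ afterwards. The switchings are transversal, so the solution is well defined and continuous in $\omega$. By \eqref{Edot} and \eqref{ab},
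\begin{equation*}
\frac{\dot R}R=\frac{\varepsilon\omega|\sin2\varphi|-3\cos^2\varphi}\tau+\mathcal O(\tau^{-2}).
\end{equation*}
The numerator is $2\varepsilon\omega/\pi-3/2+\Phi'(\varphi)$ for a periodic $C^1$ function $\Phi$. The term $\Phi'(\varphi)/\tau$ is the time derivative of $\Phi(\varphi)/(\omega\tau)$, up to $\mathcal O(\tau^{-2})$. So, for $\tau'\ge\tau\ge\tau_2$,
\begin{equation}\label{res}
\log\frac{R(\tau')}{R(\tau)}=\Big(\frac{2\varepsilon\omega}\pi-\frac32\Big)\log\frac{\tau'}\tau+\mathcal O\Big(\frac1\tau\Big).
\end{equation}
Since $f(x)=R^2/2$ whenever $\cos\varphi=0$, taking $\omega=1$ proves both claims. \QEDA

\subsection{Proof of Theorem \ref{thm:h1}}\label{sec:h1}
Here $L$ is not normalized. Constants may depend on $\mu$ and on the reset parameters, but not on $L$. We use the Lyapunov function of \cite{PL}, scaled as $V:=2|w|^2+\tau^2f(x)$. It does not increase at jumps. With $B:=\ip gx-f(x)$, during flows
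\begin{equation}\label{Vdot}
\begin{aligned}
\dot V={}&-2\tau B+2\tau d\,f(x)-2e\ip gx\\
&+\tau^2(a-1/a)\ip gu .
\end{aligned}
\end{equation}

\emph{Lower bounds on the margins.} Applying \eqref{coco} to $f-\mu|\cdot|^2/2$, and then Young's inequality, gives
\begin{equation}\label{B}
B\ge\frac\mu2|x|^2+\frac{|g-\mu x|^2}{2(L-\mu)}\ge\frac{\ip gx}{1+\sqrt\kappa}.
\end{equation}
Hence $f(x)\le\sqrt\kappa B$. Suppose $e=0$ and $|d|\le\bar d<\kappa^{-1/2}$. Then $\dot V\le-2\tau(1-\bar d\sqrt\kappa)B$. So $x$ and $w$ are bounded and Lipschitz in $t$, and $|x|^2$ is integrable, which forces $x\to0$. Integrating $\dot x=2(w-x)/\tau$ over arbitrarily short intervals then gives $w\to0$. Thus $d^*\ge\kappa^{-1/2}$.

Next let $d=0$ and $\varepsilon\le L^{-3/4}$, with $L$ large. By \eqref{B}, $|2e\ip gx|\le\tau B/2$. Since $|g|^2\le2LB$ and $v^2\le KV$, the last term of \eqref{Vdot} is at most $\tau B/2+K\varepsilon^2LV$. Therefore
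\begin{equation*}
\dot V\le-T_{\min}B+K\varepsilon^2LV .
\end{equation*}
Consider a flow interval between two jumps. Let $V_0$ and $V_1$ be the values of $V$ at its ends, and let $\mathcal B$ be the integral of $B$ over it. On this interval $kV_1\le V\le KV_0$, and
\begin{equation}\label{V1}
V_1\le(1+K\varepsilon^2L)V_0-T_{\min}\mathcal B .
\end{equation}
With $p:=w-x$ we have
\begin{equation*}
\frac d{dt}\ip xp=\frac2\sigma\big(|p|^2-\ip xp\big)-\frac\sigma2\ip gx .
\end{equation*}
Integrate this against a fixed smooth bump $\chi(\tau)\ge0$ supported in $(T_{\min},T_{\rm med})$. By \eqref{B} and the Cauchy--Schwarz inequality, $\int\chi|p|^2\le K\sqrt{V_0\mathcal B}+K\sqrt L\,\mathcal B$. Since $V\le K(|p|^2+\sqrt LB)$, it follows that
\begin{equation*}
V_1\le K\!\int\!\chi V\le V_0/4+K\sqrt L\,\mathcal B .
\end{equation*}
So either $V_1\le V_0/2$ or $\mathcal B\ge kV_0/\sqrt L$. In the second case, \eqref{V1} gives $V_1\le(1+K\varepsilon^2L-kL^{-1/2})V_0$. If $\varepsilon$ is a small enough multiple of $L^{-3/4}$, then $V$ contracts by a fixed factor on every such interval. This proves the lower bound in (a).

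\emph{Periodic solutions.} The remaining claims rest on the next lemma. For a nearly conical cost, $V$ is almost constant during flows, and a jump at $x=0$ does not decrease it. A very small clock error can then replace what is lost.

\begin{lem}\label{lem:cycle}
Let $f(x)=\mu x^2/2+h(x)$ on $\R$. Assume that $h$ is even and convex, $h'$ is locally Lipschitz, $h(0)=0$, and
\begin{equation*}
h(x)=|x|-\nu^4\qquad\text{for }\nu^3\le|x|\le\nu .
\end{equation*}
Let $\theta_1>\sqrt{3\mu/5}\,(\rho-\rho^{-1})/\log\rho$. For all small $\nu$, uniformly in $h$, the HAND-1 has a periodic solution with $e=0$ and a constant $d\in[0,\theta_1\nu^2]$. It has another with $d=0$ and $|e|\le K\nu^3$. On both, $V\ge k\nu^2$ at all times. \QEDB
\end{lem}

\emph{Proof:} Let $P_0:=T_{\min}T_{\max}\sqrt{15/(4\mu)}$. For $P\in[P_0/2,2P_0]$, start from $x=0$, $w=\nu\sqrt{P/2}$ and $\tau=T_{\min}$, so that $V=P\nu^2$. For $\theta\ge0$ in a bounded interval, apply one of the disturbances
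\begin{equation*}
(e,d)=(0,\theta\nu^2),\qquad(e,d)=\big(-\theta\nu^3\tanh(xu/\nu^3),\,0\big).
\end{equation*}
Follow the flow, without jumps, until $\tau=2T_{\max}$. All estimates as $\nu\to0$ are uniform in $P$, $\theta$ and $h$.

By convexity, $h(x)\ge|x|-\nu^4$ everywhere, and $0\le xh'(x)-h(x)\le\nu^4$ for $|x|\le\nu$. As long as $V\le2P\nu^2$, we thus have $x=\mathcal O(\nu^2)$, $u=\mathcal O(\nu)$, $|g|\le2$ and $B=\mathcal O(\nu^4)$. By \eqref{Vdot}, $\dot V=\mathcal O(\nu^4)$. Hence $V=P\nu^2(1+o(1))$ throughout.

At a zero of $x$ this gives $|u|=\nu(v_0+o(1))$, where $v_0:=\sqrt{2P}/\tau$. By \eqref{xu}, $\dot x=(1+o(1))u$ and $\dot u$ is bounded. Outside the layer $|x|<\nu^3$ we have $\dot u=-\sgn x+o(1)$. The layer is crossed at a speed of order $\nu$, and so in time $\mathcal O(\nu^2)$. At time $\nu r$ after a zero, and until the next zero, we therefore have
\begin{align*}
|x|&=\nu^2\big(v_0r-r^2/2+o(1)\big),\\
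u\sgn x&=\nu\big(v_0-r+o(1)\big).
\end{align*}
The next zero is transversal and occurs at $r=2v_0+o(1)$. Over this arc, $\tau^2$ increases by $4\nu\sqrt{2P}(1+o(1))$. The means of $f(x)$ and $B$ over the arc are, up to factors $1+o(1)$,
\begin{equation*}
\frac{2P}{3\tau^2}\,\nu^2\qquad\text{and}\qquad\Big(1+\frac{4\mu P^2}{15\tau^4}\Big)\nu^4 .
\end{equation*}

Let $\bar\tau$ be the clock value after $\lceil(T_{\max}^2-T_{\min}^2)/(4\nu\sqrt{2P_0})\rceil$ arcs, and let $\Delta V$ be the change in $V$ up to then. Both are continuous in $(P,\theta)$, by transversality. Summing over the arcs and using \eqref{Vdot}, we get
\begin{align*}
\bar\tau^2&=T_{\min}^2+(T_{\max}^2-T_{\min}^2)\sqrt{P/P_0}+o(1),\\
\frac{\Delta V}{\nu^4}&=\int_{T_{\min}}^{\bar\tau}2\tau\Big[\theta J-1-\frac{4\mu P^2}{15\tau^4}\Big]d\tau+o(1).
\end{align*}
For the drift, $J=2P/(3\tau^2)$. For the jitter, $J$ is the mean over $r\in[0,2v_0]$ of
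\begin{equation*}
|v_0-r|\tanh\big(|v_0-r|(v_0r-r^2/2)\big),
\end{equation*}
which is continuous and positive in $(\tau,P)$.

For the drift, at $P=P_0$ and $\bar\tau=T_{\max}$, the integral equals $\frac43\theta P_0\log\rho-2(T_{\max}^2-T_{\min}^2)$. This is positive at $\theta=\bar\theta:=\theta_1$. For the jitter, the integral is positive at some constant $\theta=\bar\theta$. Choose $P_-<P_0<P_+$ close to $P_0$. For small $\nu$, the following signs hold on the rectangle $[P_-,P_+]\times[0,\bar\theta]$. The function $\bar\tau-T_{\max}$ is negative at $P=P_-$ and positive at $P=P_+$. The function $\Delta V$ is negative at $\theta=0$ and positive at $\theta=\bar\theta$.

By the Poincar\'e--Miranda theorem, two continuous functions with these signs have a common zero in the rectangle. The corresponding solution reaches $\tau=T_{\max}$ with $x=0$ and $w=\pm w(0)$. Let it jump there. The perturbed system is odd in $(x,w)$, so repeating this gives a periodic solution. \QEDA

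Apply the lemma to the Huber function with $h'(x)=\max\{-1,\min\{(L-\mu)x,1\}\}$. Then $f\in\mathcal F_{\mu,L}$ and $\nu^4=1/(2(L-\mu))$. This gives the upper bounds in (a) and (b).

For (c), let $\nu_1:=1/4$, $\nu_{i+1}:=\nu_i^5$ and $G_i:=\nu_i^{-5}$, and set
\begin{equation*}
h_0(x):=\max_{i\ge1}\,G_i\big(|x|-\nu_i^{-1}\big)_+ .
\end{equation*}
Only finitely many terms are nonzero on each bounded set. For $\nu_i^{-2}-1\le|x|\le\nu_i^{-4}+1$, the later terms vanish. There the $i$th term is at least $G_i|x|/2$, so it exceeds the earlier ones. Let $h$ be the convolution of $h_0$ with an even mollifier of radius $1$, and let $f(x):=\mu x^2/2+h(x)$. For each $i$, the function $G_i^{-2}f(G_ix)$ satisfies the assumptions of Lemma~\ref{lem:cycle} with $\nu=\nu_i$. Multiplying its periodic solutions $(x,w)$ by $G_i$ gives periodic solutions for $f$ with the same clock errors. These errors tend to zero as $i\to\infty$, while $V\ge kG_i^2\nu_i^2\to\infty$ along the whole solution. \QEDA

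\subsection{Proof of Theorem \ref{thm:h2}}
We return to the normalization $L=1$, so that $\mu=1/\kappa$.

For (a), take $\tau_1$ and $K_1$ from \eqref{decay}. Let $T_{\min}:=\tau_1/\sqrt\mu$ and $T_{\max}:=(10K_1)^{1/\gamma}T_{\min}$. At rest with $\tau=T_{\min}$, we have $H\le f(x)+2\mu|x|^2\le5f(x)$. By \eqref{decay}, each period at least halves $f(x)$, and within a period $f(x)$ grows by at most the factor $5K_1$. Since $\Delta T\le K/\sqrt\mu$, item (a) follows.

For (b), choose $\omega_0\in[1/2,1)$ with $\eta:=2\varepsilon\omega_0/\pi-3/2>0$. For $\kappa\ge4$ and $\omega\in[\omega_0,1]$, the cost $\omega^2x^2/2$ belongs to $\mathcal F_{\mu,1}$. Start from rest and use the jitter of Section~\ref{sec:res}. Enlarge $\tau_2$ so that $|\dot\varphi-\omega|\le(1-\omega_0)/4$ for $\tau\ge\tau_2$. Put $T_1:=\max\{T_{\min},\tau_2\}$ and $\Lambda:=T_{\max}-T_1\ge\Delta T-\tau_2$. The initial interval $[T_{\min},T_1)$ is empty unless $T_1=\tau_2$. Since $T_{\min}>\varepsilon$, both $\varphi$ and $\log R$ change by at most a constant on it.

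The final phase is continuous in $\omega$. Its values at $\omega=1$ and $\omega=\omega_0$ differ by at least $(1-\omega_0)\Lambda/2-K$. For large $\Lambda$, some $\omega$ therefore gives $u=0$ at $T_{\max}$. For this $\omega$, \eqref{res} shows that one period increases $\log|x|$ by at least
\begin{equation*}
\eta\log(1+\Lambda/T_1)-K/T_1 .
\end{equation*}
This is positive once $\Lambda$ exceeds a constant, because $T_1\log(1+\Lambda/T_1)\ge\tau_2\log(1+\Lambda/\tau_2)$. By linearity, repeating the same jitter in every period gives an unbounded solution whenever $\Delta T\ge K$.

If instead $\Delta T\le K$, take $e=0$ and $f(x)=\mu x^2/2$, starting at rest from $x=1$. Then $E$ is nonincreasing, so $|x|\le1$ and $|u|\le\mu t$ during the first period. Each period thus multiplies $x$ by at least $1-\mu\Delta T^2/2$. For large $\kappa$ we have $\mu\Delta T^2\le1$, and no rate above $2\mu\Delta T\le2K\mu$ is guaranteed. This proves (b).

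In (c), the normalized values of $T_{\min}$, $\Delta T$ and $\kappa$ all tend to infinity. So (b) shows that the upper limit of the normalized margin is at most $3\pi/4$. Conversely, fix $\varepsilon<3\pi/4$ and $\theta\in(4\varepsilon/(3\pi),1)$. Take $W$ with $\alpha=\pi/2$, and let $\hat E:=E+\theta W/\tau$. By \eqref{Edot}, \eqref{ab} and Lemma~\ref{lem:W},
\begin{align*}
\tau\frac{d\hat E}{dt}\le{}&-3(1-\theta)v^2-\big(\tfrac{3\pi}2\theta-2\varepsilon\big)v|y|\\
&+Kv(v+|y|)/\tau .
\end{align*}
For large $T_{\min}$ the right side is at most $-kv^2$, and $\hat E\ge f(x)+v^2/4$. After a jump $\hat E=f(x)$, so $\hat E$ does not increase at jumps either. Hence $v^2$ is integrable along every complete solution.

Let $g_j$ be the gradient at the $j$th jump, and let $I_j$ be the integral of $v$ over the following unit of time. Then $I_j\to0$. On that interval $|g-g_j|\le KI_j$, so \eqref{xu} gives $u=-g_j\int a^{-1}+\mathcal O(I_j)$. Integrating $|u|$ over the interval yields $|g_j|\le KI_j\to0$. By strong convexity, $f(x)\to0$ along the jumps. Thus $\hat E\to0$ and $(x,w)\to0$, which proves (c). \QEDA

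\end{document}
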